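# The Minimax Regret of Differential Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning for physical systems often works with an energy that can be evaluated only along the agent's own trajectories. Differential RL proposes that Hamiltonian structure and random initial states make this problem easier. We determine how much easier, up to logarithmic factors. For a known kinetic cost and an unknown $\beta$-Hölder potential on $\mathbb R^d$, observed with noise, the minimax regret over $K$ episodes is $K^{\alpha}$, where

$$\alpha=\max\Big\{\frac{\beta+d}{3\beta+d-2},\ \frac{2\beta+d-2}{5\beta+d-6}\Big\},\qquad \beta\ge2.$$

No convexity, gap, margin or coverage condition is imposed. The regret falls below $\sqrt K$ exactly when $\beta>d+2$, and its exponent tends to $2/5$ in every dimension. If the whole Lagrangian is unknown, the exponent is $(2\beta+d-2)/(4\beta+d-4)$. One algorithm attains both rates, and its trajectories converge pointwise, on average, to globally optimal ones.

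## 1 Introduction

Many tasks in scientific computing ask an agent to steer a system toward low energy, using only scalar evaluations along complete rollouts. Nguyen and Bajaj [1] approach these tasks through their Hamiltonian structure. Optimal motion is driven by the gradient of the energy, so they ask when a fit of values on the visited states transfers to a fit of derivatives. They state a regret bound $O(K^{(2d'+3)/(2d'+4)})$ in phase-space dimension $d'$. It improves to $O(K^{5/6})$ when the approximation errors are weakly convex and linearly bounded.

This leaves open how much the structure actually helps. Two difficulties stand in the way of an answer.

1. **Ties.** In a nonconvex landscape, distant trajectories can have almost equal costs. Existing fast rates control this through a margin or curvature assumption.
2. **Thin data.** Good trajectories can concentrate near a hypersurface. Their values then say little about the normal derivative, and leaving the hypersurface costs regret.

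We bound the frequency of each difficulty, and of their coincidence, directly from the mechanics. The resulting exponents are sharp:

| Unknown | Smoothness | Minimax regret exponent | Limit as $\beta\to\infty$ |
|---|---|---|---|
| Potential | $2\le\beta\le d+2$ | $\alpha_1=\frac{\beta+d}{3\beta+d-2}$ | |
| Potential | $\beta\ge d+2$ | $\alpha_2=\frac{2\beta+d-2}{5\beta+d-6}$ | $2/5$ |
| Whole Lagrangian | $\beta\ge2$ | $\alpha_3=\frac{2\beta+d-2}{4\beta+d-4}$ | $1/2$ |

For comparison, the $\beta$-Hölder bandit on $\mathbb R^d$ has exponent $(\beta+d)/(2\beta+d)$ [2]. Our problem contains that bandit if the initial state is held fixed. Thus random starts strictly improve the exponent for every $\beta>2$.

**Contributions.**

1. We prove a localized margin inequality that holds for every system satisfying a twist condition.
2. We prove a derivative transfer estimate without convexity, and use it to analyze an algorithm that needs no knowledge of the initial distribution beyond a bound on its density.
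3. We give matching lower bounds. Regret $K^{2/5}$ is unavoidable even for infinitely smooth potentials and uniform initial states.

**Organization.** Section 2 gives the model and algorithm. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 discusses earlier work. Deferred proofs appear in the appendices.

## 2 Differential reinforcement learning with noisy scores

### 2.1 Problem formulation

Fix $d,H\ge1$ and $\beta\ge2$, and put $m=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of the supremum norms of the partial derivatives of order at most $m$ and the $(\beta-m)$-Hölder seminorms of those of order $m$. Write $\mathcal B$ for the unit ball of this norm.

A path is a sequence $\gamma=(s_0,\dots,s_H)$ in $\mathbb R^d$ with $s_0\in\Omega_0=[-1,1]^d$. The dynamics are known, and we identify an action with the state it produces. The cost is

$$J(\gamma)=\sum_{t=1}^Hc_t(s_{t-1},s_t),\qquad c_t(s_{t-1},s_t)=L_t(s_{t-1},s_t)+F_t(z_t).$$

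The functions $L_t\in C^2$ are known and the $F_t$ are unknown. We treat two models:

- In the **potential model**, $z_t=s_t$.
- In the **Lagrangian model**, $z_t=(s_{t-1},s_t)$.

Let $V(x)$ be the infimum of $J$ over paths from $x$. The **gap** of a path is $g(\gamma)=J(\gamma)-V(s_0)$.

In episode $k$, the agent receives $x_k$, follows a path $\gamma_k$ from $x_k$, and observes $Y_{k,t}=F_t(z_t)+\xi_{k,t}$ for each $t$. The noises are independent, centered, 1-sub-Gaussian and independent of the initial states. Define

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^Kg(\gamma_k).$$

We assume the following for a known constant $\Lambda\ge1$ and a known closed cube $\Omega\supset\Omega_0$.

**(A1) Regularity.** We have $\|F_t\|_\beta\le\Lambda$, and every $x\in\Omega_0$ has an optimal path inside $\Omega$.

**(A2) Twist.** For all $s,s',y,y'\in\Omega$,

$$|\partial_1c_t(s,y)-\partial_1c_t(s,y')|\ge\frac{|y-y'|}{\Lambda},\qquad |\partial_2c_t(s,y)-\partial_2c_t(s',y)|\ge\frac{|s-s'|}{\Lambda}.$$

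**(A3) Random starts.** The $x_k$ are independent, with unknown densities on $\Omega_0$ bounded above by $\Lambda$.

Assumption (A2) is the Hamiltonian structure. It says that $c_t$ generates a symplectic map on state–costate pairs.

Except in the lower bounds, all paths lie in $\Omega$. Positive constants $c,C$ depend only on $d,\beta,H,\Lambda,\Omega$ and $(L_t)$. We write $A\lesssim B$ for $A\le C(\log K)^CB$, and take $K$ larger than a constant. For a set, $|\cdot|$ denotes Lebesgue measure or cardinality, as appropriate.

### 2.2 Differential path elimination algorithm

A **memory** is a finite list of labeled points $(u_i,y_i)$. Its **width** at a pair $z,z'$ is

$$w(z,z')=\sup\Big\{e(z)-e(z'):\ e\in\mathcal B,\ \sum_ie(u_i)^2\le1\Big\}.\tag{1}$$

It estimates the difference of the unknown function at $z$ and $z'$ by $\widehat\Delta(z,z')=\sum_i\lambda_iy_i$. Here $\lambda$ is the least-norm minimizer of

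$$\sup_{e\in\mathcal B}\Big|e(z)-e(z')-\sum_i\lambda_ie(u_i)\Big|+\|\lambda\|_2.\tag{2}$$

Let $D\ge1$ be a known bound on all gaps. Put $\tau=\log K$ and $\eta_j=D2^{-j}$ for $0\le j\le j_*=\lceil\log_2K\rceil$. Fix a grid of mesh $K^{-2}$ in $\Omega$. All choices below are resolved by a fixed ordering.

**Algorithm 1.** Keep one initially empty memory $\mathcal M_{j,t}$ for each level $j$ and step $t$. In episode $k$, let $\mathcal A$ consist of all paths from $x_k$ whose later states are on the grid. For $j=0,\dots,j_*$, do the following.

1. **Explore.** Suppose that $w_{j,t}(z_t,z'_t)>\eta_j/\tau$ for some $t$ and some $\gamma,\gamma'\in\mathcal A$. Select one such triple and draw a fair bit $\omega$. Follow $\gamma$ if $\omega=1$, and $\gamma'$ otherwise. Add both
$$(z_t,\,2\omega Y_{k,t})\quad\text{and}\quad(z'_t,\,2(1-\omega)Y_{k,t})$$
to $\mathcal M_{j,t}$, and end the episode.
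2. **Eliminate.** Otherwise fix $\gamma^0\in\mathcal A$ and compute
$$\widehat J(\gamma)=\sum_t\big[L_t(s_{t-1},s_t)+\widehat\Delta_{j,t}(z_t,z_t^0)\big].$$
Retain the paths with $\widehat J\le\min_{\mathcal A}\widehat J+\eta_j/8$.

If no level explores, follow any remaining path.

The algorithm explores only when a *difference* is uncertain. The coin makes one rollout give an unbiased label at both points of the pair.

### 2.3 Application to scientific computing

The surface, grid and molecular tasks of [1] update the state by $s_t=s_{t-1}+\Delta a_t$ and seek low energy with little effort. Penalizing effort quadratically gives the potential model with $L_t$ proportional to $|s_t-s_{t-1}|^2$. Assumption (A2) then holds for every potential.

It also holds for $s_t=f(s_{t-1})+Ba_t$ with quadratic effort, when $f$ is a $C^2$ diffeomorphism and $B$ is invertible. Another example is a controllable linear system $\dot s=As+Ba$ whose potential is charged at integer times. There

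$$L_t(s,y)=\tfrac12(y-e^As)^\top W^{-1}(y-e^As),$$

with $W$ the controllability Gramian. In each example, coercivity and boundedness of $F_t$ provide the cube in (A1).

## 3 Theoretical analysis

We first bound ties and failures of derivative transfer. We then count exploratory episodes and deduce the regret bounds.

### 3.1 Pointwise estimates and sample complexity

**Definition 3.1.** Let $0<\eta\le D$. Two paths with the same initial state form an **$(\eta,\ell)$-tie at step $t$** if both have gap at most $\eta$ and

$$\ell/2\le|z_t-z'_t|+\sqrt\eta\le\ell.$$

For a closed cube $Q\subset\mathbb R^d$ of side $\ell$, let $T(Q)$ be the set of initial states admitting such a tie with $s_t\in Q$. This set is compact.

**Lemma 3.2 (Localized margin).** We have $|T(Q)|\le C\eta\ell^{d-2}$. Consequently, the initial states admitting any $(\eta,\ell)$-tie have measure at most $C\eta/\ell^2$.

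The proof, in Appendix B, shows that a near-optimal path is nearly determined by any one of its states after the start. Ties then force a jump in the gradient of a convex function. The localization to $Q$ will let us multiply the rarity of ties by the rarity of thin data.

**Corollary 3.3 (Pointwise convergence).** Suppose a random path $\gamma$ has initial density at most $\Lambda$ and $\mathbb Eg(\gamma)\le\bar g$. Let $Z$ be the largest value of $\max_t|s_t-s_t^*|$ over optimal paths $\gamma^*$ with the same start. Then

$$\mathbb EZ\le C\sqrt{\bar g}\,\log(2+1/\bar g).$$

*Proof.* If $g(\gamma)\le\eta\le D$ and $Z\ge u$, the start admits an $(\eta,\ell)$-tie for a dyadic $\ell\ge u$. Hence

$$\mathbb P(Z\ge u)\le\bar g/\eta+C\eta/u^2.$$

Since $Z\le C$, this also holds for $\eta>D$. Take $\eta=u\sqrt{\bar g}$ and integrate $\min\{1,C\sqrt{\bar g}/u\}$ over $0<u\le C$. ∎

**Lemma 3.4 (Derivative transfer).** There is a constant $C_*$ with the following property. Let $e\in\mathcal B$, let $U\subset\mathbb R^d$ be a cube of side $r\le1$, and let

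$$0<\ell\le r,\qquad a\ge C_*\ell r^{\beta-1},\qquad b>0.$$

Call $y\in U$ **exceptional** if $|e(y)|\le b$ but $|e(y)-e(y')|\ge a$ for some $y'$ with $|y'-y|\le\ell$. The exceptional points meet at most

$$C(r/\ell)^{d-1}\big(b/a+\log(2+1/a)\big)$$

cubes of a grid of side $\ell$.

Thus small values imply small increments outside a set that behaves like a thickened hypersurface.

Now fix a level $j$ and a step $t$. Put $\eta=\eta_j$, and fix a scale $\ell=2^i\sqrt\eta\le C$ with $i\ge0$. Let $N$ count the episodes that add to $\mathcal M_{j,t}$ a pair with $\ell/2\le|z-z'|+\sqrt\eta\le\ell$. Define $\epsilon$ and $r$ by

$$\epsilon=\eta/\tau^4,\qquad r^{\beta-1}\min\{\ell,\epsilon^{1/\beta}\}=\epsilon.$$

Call the scale **near** if $\ell\le\epsilon^{1/\beta}$, and **far** otherwise. At a near scale, $\ell\le r$ and $\epsilon=\ell r^{\beta-1}$. At a far scale, $\epsilon=r^\beta$. Since $\ell^2\ge\epsilon$ and $\epsilon\le1$, in both cases

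$$r^{2\beta-2}\le\epsilon\le r^\beta\le1,\qquad \epsilon\le\ell r^{\beta-1}.\tag{3}$$

**Proposition 3.5 (Sample complexity).** For each near scale, fix a deterministic $b\in[\epsilon,r^\beta]$. With probability at least $1-2/K$, every path active at level $j$ has gap at most $\eta_j$, and for all $j,t,\ell$,

$$\epsilon N\lesssim\min\{Kr^{2\beta-2}+1,\ r^{-d}/\epsilon\}.\tag{4}$$

On the same event, in the potential model, every near scale satisfies

$$\epsilon N\lesssim\epsilon r^{-d}b^{-2}+Kr^{\beta-2}b+\epsilon b^{-d/\beta}.\tag{5}$$

Bound (4) compares the frequency of ties with the cost of resolving them by direct comparison. Bound (5) also uses the information supplied by the variation of the initial state. Both are proved in Appendix B.

### 3.2 Regret bound analysis

**Theorem 3.6.** Under (A1)–(A3), Algorithm 1 satisfies $\mathrm{Regret}(K)\lesssim K^\alpha$, where

$$\alpha=\max\{\alpha_1,\alpha_2\}\ \text{ in the potential model},\qquad \alpha=\alpha_3\ \text{ in the Lagrangian model}.$$

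*Proof.* The failure event in Proposition 3.5 contributes at most $2D$. Outside it, episodes without exploration contribute at most $K\eta_{j_*}\le D$. There are $O(\log^2K)$ triples $(j,t,\ell)$, each contributing at most $\eta N\lesssim\epsilon N$. It suffices to show $\epsilon N\lesssim R:=K^\alpha$.

In the Lagrangian model, (3) and (4) give

$$\epsilon N\lesssim1+\min\{Kr^{2\beta-2},\,r^{-(2\beta+d-2)}\}\le1+K^{\alpha_3}.$$

Consider the potential model. The fraction $\alpha_2$ arises from $\alpha_1$ by adding $\beta-2$ to the numerator and $2(\beta-2)$ to the denominator, so it lies between $\alpha_1$ and $1/2$. Therefore $\alpha=\alpha_1$ for $\beta\le d+2$, and $\alpha=\alpha_2$ for $\beta\ge d+2$.

By (4), we may assume

$$Kr^{2\beta-2}>R,\qquad \epsilon r^dR<1.\tag{6}$$

At a far scale, these inequalities imply $R^{(3\beta+d-2)/(\beta+d)}<K$, contradicting $\alpha\ge\alpha_1$. So the scale is near. We claim that

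$$Kr^{\beta-2-d}\le R^2.\tag{7}$$

If $\beta\le d+2$, the first inequality in (6) gives $r>K^{-1/(3\beta+d-2)}$, which implies (7). If $\beta\ge d+2$, the second inequality and (3) give $r<K^{-1/(5\beta+d-6)}$, which again implies (7).

Choose $b=R/(Kr^{\beta-2})$. By (6) and (7),

$$\epsilon<r^{-d}/R\le b<r^\beta,$$

so $b$ is admissible. The first term of (5) is at most $r^{-d}/b\le R$, and the second equals $R$. For the third, use $r<(\epsilon R)^{-1/d}$ to obtain

$$b\ge\frac RK(\epsilon R)^{(\beta-2)/d}
=\Big(\frac\epsilon R\Big)^{\beta/d}\,\frac{R^{(2\beta+d-2)/d}}{K\epsilon^{2/d}}
\ge\Big(\frac\epsilon R\Big)^{\beta/d}.$$

The last step uses $\epsilon\le1$ and $\alpha\ge\alpha_1\ge d/(2\beta+d-2)$. Thus the third term is also at most $R$. ∎

**Corollary 3.7.** Let $Z_k$ be the trajectory error of Corollary 3.3 in episode $k$. Then

$$\frac1K\sum_k\mathbb EZ_k\lesssim K^{-(1-\alpha)/2}.$$

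In the potential model, suppose the $F_t$ have known bounds on their derivatives of every order. Then regret $O(K^{2/5+\varepsilon})$ is attainable for every $\varepsilon>0$ and every $d$. This covers tanh and sigmoid networks of any fixed architecture with bounded weights.

*Proof.* Apply Corollary 3.3 to a uniformly random episode. For the second statement, run Algorithm 1 with $\beta$ sufficiently large. ∎

## 4 Hard instances

**Theorem 4.1.** Let $L_t(s,y)=\frac12|y-s|^2$, let the noise be standard Gaussian, and let $\Lambda$ and $\Omega$ be sufficiently large in terms of $d$ and $\beta$. For every $H\ge1$, every algorithm has regret at least the amount below on some instance satisfying (A1)–(A3). This holds even if the initial states are i.i.d. with a known density.

| Instance | Model | Initial density | Regret |
|---|---|---|---|
| Flat valley | Potential | Uniform | $cK^{\alpha_1}$ |
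| Thin slabs | Potential | At most 2 | $cK^{\alpha_2}$ |
| Hidden force | Lagrangian | Uniform | $cK^{\alpha_3}$ |
| Three wells | Potential | Uniform | $cK^{2/5}$ |

In the last row, the potentials are smooth and each derivative is bounded independently of $K$.

The three wells explain the exponent $2/5$. The middle well is optimal for a fraction $\delta$ of the starts, and the optimal paths occupy a strip of width about $\delta$ inside it. An unknown force of size $\delta$ changes the energy on this strip by about $\delta^2$. Detecting it takes $\delta^{-4}$ visits, and ignoring it costs $\delta^2$ per visit. Setting $K\delta=\delta^{-4}$ gives regret $K\delta^3=K^{2/5}$. Appendix C gives the proof, which also accounts for deliberate exploration.

## 5 Related works

**Continuous reinforcement learning.** The questions of derivative transfer and pointwise convergence come from [1], which uses exact scores. Our upper bounds allow exact or noisy scores, and compare with the global optimum of the control problem. Maran et al. [3] study general smooth MDPs, and Hu and Simchi-Levi [4] determine the minimax rate for Sobolev-kernel MDPs. Their models include unknown transitions, and their exponents exceed $1/2$. Kakade et al. [5] obtain square-root regret for nonlinear systems with known features and costs.

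**Fast regret bounds.** Faster rates are known under additional hypotheses. These include stability and curvature [6], action growth and margin mass [7], and persistent excitation in parametric models [8]. The closest nonparametric result is that of Hu, Kallus and Mao [9], for finitely many arms under a margin condition and regular optimal decision regions. Here the margin is derived, and the visited regions may be arbitrarily thin. That random contexts can replace exploration is known for linear bandits [10]. For $d=1$, the exponent $\alpha_3$ also appears in contextual pricing under strong unimodality [11]. To our knowledge, the exponents for the potential model are new.

**Techniques.** The separate memories follow Auer [12], and the estimator (2) follows Donoho [13]. Lemma A.2 is a form of the eluder argument of Russo and Van Roy [14]. Lemma B.1 is an approximate, finite-horizon version of Mather's graph theorem [15]. The semiconcavity behind Lemma 3.2 is classical [16], and Lemma 3.4 uses Yomdin's method of polynomial approximation [17]. The lower bounds combine Assouad's method with the regret–information tradeoff used by Shamir [18].

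## 6 Conclusion

Hamiltonian structure and random starts change the minimax regret exponent of nonconvex control. When the entire cost is unknown, the exponent is that of a Hölder bandit with smoothness $2\beta-2$ in dimension $d$, although the cost has smoothness $\beta$ in dimension $2d$. When only the potential is unknown, different trajectories share information about its gradient. Regret then crosses below $\sqrt K$ at $\beta=d+2$, and thin regions prevent it from falling below $K^{2/5}$.

## Appendix A. Basic learning estimates

**Lemma A.1.** With probability at least $1-1/K$, in every episode, every path active at level $j$ has gap at most $\eta_j$.

*Proof.* First, the minimum of (2) is at most $w(z,z')$. Give pairs $(e,v)$, consisting of a function and a vector, the norm $\max\{\|e\|_\beta,\|v\|_2\}$. On the subspace $v_i=e(u_i)$, the functional $e(z)-e(z')$ has norm $w(z,z')$. Hahn–Banach extends it to a functional $\mu(e)+\lambda\cdot v$ with $\|\mu\|_*+\|\lambda\|_2=w(z,z')$. This $\lambda$ proves the claim.

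Next, draw in advance an independent table of coins and noises for each level. If episode $k$ explores at level $j$, let it use row $k$ of table $j$. This does not change the law of the process. By induction over levels and episodes, the *points* in the level-$j$ memories depend only on the initial states and tables $0,\dots,j-1$. Condition on these.

The two label errors from one episode are

$$(2\omega-1)F_t(z)+2\omega\xi,\qquad(1-2\omega)F_t(z')+2(1-\omega)\xi.$$

They form a centered $C$-sub-Gaussian vector, independently across episodes. The bias of $\widehat\Delta$ is at most $\Lambda w$, and $\|\lambda\|_2\le w$. A union bound over the $K^{O(1)}$ episodes, levels, steps and pairs of grid paths shows that, with probability at least $1-1/K$, every estimate has error at most $C\sqrt{\log K}\,w$.

At an elimination step, $\widehat J$ therefore equals $J$, up to a common additive constant, with error at most

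$$CH\sqrt{\log K}\,\eta_j/\tau\le\eta_j/16.$$

So the best grid path is never eliminated, and every survivor costs at most $\eta_j/4$ more than it. That path has gap at most $CK^{-2}\le\eta_j/4$. Survivors thus have gap at most $\eta_j/2$. The claim at level zero holds by the choice of $D$. ∎

**Lemma A.2.** Let $v_1,\dots,v_n\in\mathbb R^q$, where $1\le n\le K$, $q\le C$ and $|v_i|\le C$. There is an index $k$ such that, whenever $|v_k\cdot\theta|\ge2K^{-2}|\theta|$, at least $n/(C\log K)-1$ indices $i<k$ satisfy

$$|v_i\cdot\theta|\ge|v_k\cdot\theta|/\tau.$$

*Proof.* For a set $S$ of indices, put $M_S=K^{-4}I+\sum_{i\in S}v_iv_i^\top$. Process the vectors in order. Put each $v$ in the first bucket $S$ that is empty or satisfies $v^\top M_S^{-1}v>1$.

Insertion into a nonempty bucket at least doubles its determinant, which stays between $K^{-4q}$ and $(CK)^q$. Each bucket therefore has at most $C\log K$ members, and at least $n/(C\log K)$ buckets are used.

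Choose $k$ in the last bucket. For each earlier bucket $S$, as it stood when $k$ was inserted, Cauchy–Schwarz gives

$$(v_k\cdot\theta)^2\le K^{-4}|\theta|^2+\sum_{i\in S}(v_i\cdot\theta)^2.$$

So $S$ contains an index with $|v_i\cdot\theta|\ge|v_k\cdot\theta|/\sqrt{C\log K}$, which suffices for large $K$. ∎

**Lemma A.3.** For a fixed measurable set $X$ and $u>0$, with probability at least $1-\exp(-u)$,

$$\#\{k:x_k\in X\}\le2\Lambda K|X|+u.$$

*Proof.* By (A3), the exponential of the count has expectation at most $\exp(2\Lambda K|X|)$. Apply Markov's inequality. ∎

## Appendix B. Proofs of the results in Section 3

Define the costates of a path by $p_t=\partial_1c_{t+1}(s_t,s_{t+1})$ for $t<H$, and $p_H=0$.

**Lemma B.1.** Let $\gamma,\gamma'$ have gaps at most $\eta$, with possibly different starts. Put

$$E_t=|s_t-s'_t|+|p_t-p'_t|+\sqrt\eta.$$

Then $E_u\le CE_t$ for all $u,t$. Moreover, $E_t\le C(|s_t-s'_t|+\sqrt\eta)$ for $t\ge1$.

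*Proof.* The costs have bounded, Lipschitz gradients on a unit neighborhood of $\Omega^2$. For $\eta\le1$, move $s_t$ by $\sqrt\eta$ against the gradient of $J$. The cost cannot decrease by more than $\eta$, so

$$|\partial_2c_t(s_{t-1},s_t)+p_t|\le C\sqrt\eta,\qquad1\le t\le H.\tag{8}$$

For $\eta>1$, (8) follows from boundedness.

The first twist inequality gives $|s_t-s'_t|\le CE_{t-1}$, and (8) then gives $E_t\le CE_{t-1}$. The second twist inequality and (8) give $|s_{t-1}-s'_{t-1}|\le CE_t$. The definition of $p_{t-1}$ then gives $E_{t-1}\le CE_t$. This proves the first assertion.

The second is immediate for $t=H$. For $1\le t<H$, put $\delta=|s_t-s'_t|$ and exchange the tails of the two paths after step $t$. The sum of their costs changes by a mixed second difference of $c_{t+1}$, of size at most

$$C\delta|s_{t+1}-s'_{t+1}|\le C\delta E_t.$$

Gaps are nonnegative, so $(s_0,\dots,s_t,s'_{t+1},\dots,s'_H)$ has gap at most $2\eta+C\delta E_t$. Subtracting (8) for this path from (8) for $\gamma$ yields

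$$|p_t-p'_t|\le C\big(\delta+\sqrt\eta+\sqrt{\delta E_t}\big).$$

Since $C\sqrt{\delta E_t}\le E_t/2+C'\delta$, the assertion follows. ∎

**Proof of Lemma 3.2.** Let $\mathcal P$ be the family of all paths occurring in the ties that define $T(Q)$, and assume it is nonempty. Their states at step $t$ are within $C\ell$ of each other, and $\sqrt\eta\le\ell$. By Lemma B.1, all their initial pairs $(s_0,p_0)$ lie in one ball of radius $C\ell$.

In particular, $|T(Q)|\le C\ell^d$. This proves the claim when $\ell\le C_1\sqrt\eta$, for any fixed $C_1$. Take $C_1$ large and suppose $\ell>C_1\sqrt\eta$. The two paths of a tie share their start, so Lemma B.1 gives $\ell/2\le C(|p_0-p'_0|+\sqrt\eta)$. Hence some coordinate of $p_0-p'_0$ has magnitude at least $c_1\ell$.

Let $\gamma\in\mathcal P$ start at $x$. Replacing only its initial state by $\tilde x\in\Omega_0$ shows that

$$V(\tilde x)\le V(x)+\eta+p_0\cdot(\tilde x-x)+\tfrac{C_0}2|\tilde x-x|^2.$$

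Thus $\phi(x)=\frac{C_0}2|x|^2-V(x)$ dominates, on $\Omega_0$, the affine function

$$A_\gamma(\tilde x)=\phi(x)-\eta+(C_0x-p_0)\cdot(\tilde x-x).$$

Set $\psi=\sup_{\gamma\in\mathcal P}A_\gamma$. This is a finite convex function on $\mathbb R^d$. Its slopes lie in a ball of radius $C\ell$, and $\psi\le\phi$ on $\Omega_0$.

Put $u=3\eta/(c_1\ell)$. At any $x\in T(Q)$, the two affine functions of a tie show that, for some coordinate vector $\mathbf e_i$,

$$\psi(x+u\mathbf e_i)+\psi(x-u\mathbf e_i)-2\psi(x)\ge uc_1\ell-2\eta=\eta.\tag{9}$$

The left side is nonnegative everywhere. Its integral along a line parallel to $\mathbf e_i$ is $u^2$ times the total increase of the slope, hence at most $Cu^2\ell$. So (9) holds on a subset of that line of length at most $Cu^2\ell/\eta\le C\eta/\ell$.

Since $T(Q)$ has diameter at most $C\ell$, Fubini's theorem and a sum over $i$ give $|T(Q)|\le C\eta\ell^{d-2}$. Every tie has $\ell\le C$, so covering $\Omega$ by $C\ell^{-d}$ cubes gives the global bound. ∎

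**Proof of Lemma 3.4.** Let $P$ be the degree-$m$ Taylor polynomial of $e$ at the center of $U$. Let $3U$ be the concentric cube of side $3r$. If $C_*$ is large, then on $3U$,

$$|\nabla(e-P)|\le Cr^{\beta-1}\le\frac{a}{16\sqrt d\,\ell}.\tag{10}$$

Choose one exceptional point $y$ in each grid cube that contains one. The balls $B(y,\ell)$ lie in $3U$ and have bounded overlap. By (10), the quantity $G(y)=\sup_{B(y,\ell)}|\nabla P|$ satisfies $a/(2\ell)\le G(y)\le C$.

Group the points according to $G(y)\in[\lambda,2\lambda)$, where $\lambda=2^na/(2\ell)$ and $n\ge0$. There are at most $C\log(2+1/a)$ groups. Fix one.

On each of its balls, $|e|\le b+3\lambda\ell$. Equivalence of norms on polynomials of bounded degree gives $|\nabla^2P|\le CG(y)/\ell$ there. Therefore $|\nabla P|\ge\lambda/2$ on a part of the ball of measure at least $c\ell^d$. This part lies in $\bigcup_iS_i$, where

$$S_i=\{v\in3U:\ |\partial_iP(v)|\ge\lambda/(2\sqrt d),\ |e(v)|\le b+3\lambda\ell\}.$$

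On a line parallel to $\mathbf e_i$, the condition on $\partial_iP$ defines at most $C$ intervals. By (10), $e$ is monotone on each, with slope of magnitude at least $\lambda/(4\sqrt d)$. Consequently,

$$|S_i|\le Cr^{d-1}(b/\lambda+\ell).$$

By bounded overlap, the group has at most $C(r/\ell)^{d-1}(b/(\lambda\ell)+1)$ points. Summing over groups proves the lemma. ∎

**Proof of Proposition 3.5.** Work on the event of Lemma A.1. Each episode counted by $N$ then has an $(\eta,\ell)$-tie. We apply Lemma A.3 to deterministic families of sets, with total failure probability at most $1/K$.

*Step 1: counting ties.* Lemmas 3.2 and A.3 give $N\lesssim K\eta/\ell^2+1$. By (3), this is the first bound in (4).

*Step 2: one witness for many episodes.* Write $z_i,z'_i$ for the pair in a counted episode $i$. By (1), it has a witness $e_i\in\mathcal B$ such that

$$e_i(z_i)-e_i(z'_i)>\eta/\tau,\qquad\sum_{k<i}\big(e_i(z_k)^2+e_i(z'_k)^2\big)\le1.\tag{11}$$

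The sum runs over earlier counted episodes.

Tile the space of $z$ by cubes of side $r$, called cells. Assign each episode a cell and a linear functional $\Delta_i$ as follows.

- At a near scale, use a cell containing $z_i$, and put $\Delta_ie=e(z_i)-e(z'_i)$.
- At a far scale, choose the point of the pair where $|e_i|$ is larger. Use a cell containing it, and let $\Delta_i$ be evaluation at that point.

In both cases, $|\Delta_ie_i|\ge\eta/(2\tau)$.

The number of cells used is $\lesssim r^{-d}$. This is clear in the potential model. In the Lagrangian model, fix the cube of side $r$ containing $s_t$. Lemma B.1 and (3) then confine $s_{t-1}$ to a set of diameter $C(r+\sqrt\eta)\lesssim r$.

Fix a cell $U$ with $N_U\ge1$ episodes. Let $\theta(e)$ be the vector of Taylor coefficients of $e$ through degree $m$ at its center. Let $v_i$ consist of $\Delta_i$ applied to the corresponding monomials. These vectors have bounded dimension and norm, and for all $e\in\mathcal B$,

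$$|\Delta_ie-v_i\cdot\theta(e)|\le C\epsilon.$$

Indeed, the Taylor error is $C\ell r^{\beta-1}$ at a near scale and $Cr^\beta$ at a far scale.

Take the index $k$ from Lemma A.2, and set $e=e_k$. Since $\eta\ge1/(2K)$,

$$|v_k\cdot\theta(e)|\ge\eta/(4\tau)\ge2K^{-2}|\theta(e)|.$$

Put $a=\tau\epsilon=\eta/\tau^3$, so that $\eta/(4\tau^2)-C\epsilon\ge a$. Lemma A.2 now gives

$$N_U\lesssim1+|I|,\qquad I=\{i<k\text{ assigned to }U:\ |\Delta_ie|\ge a\}.\tag{12}$$

By (11), $|I|\le2/a^2$. Summing over cells proves the second bound in (4).

*Step 3: information from the initial states.* Consider the potential model at a near scale. By (11), at most $b^{-2}$ indices in $I$ have $|e(z_i)|>b$. To count the rest, we need a bound uniform in the data-dependent function $e$.

Put $\sigma=b^{1/\beta}\le r$. Record all derivatives of order at most $m$, to precision $\sigma^\beta$, on a grid of mesh $\sigma$ in $3U$. Select one member of $\mathcal B$ for each record that occurs. This gives a deterministic family $\mathcal N\subset\mathcal B$ with $\log|\mathcal N|\lesssim(r/\sigma)^d$. By Taylor's theorem, each $e\in\mathcal B$ has a representative $\tilde e\in\mathcal N$ such that

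$$|e-\tilde e|\le Cb,\qquad|\nabla(e-\tilde e)|\le C\sigma^{\beta-1}\le Cr^{\beta-1}\qquad\text{on }3U.$$

For $i\in I$ with $|e(z_i)|\le b$, it follows that

$$|\tilde e(z_i)|\le Cb,\qquad|\tilde e(z_i)-\tilde e(z'_i)|\ge a-C\epsilon\ge a/2.$$

Thus $z_i$ is exceptional for $\tilde e$, with parameters $a/2$ and $Cb$. Lemma 3.4 applies because $a/2\ge C_*\epsilon=C_*\ell r^{\beta-1}$.

Let $X(\tilde e)$ be the union of $T(Q)$ over the grid cubes $Q$ of side $\ell$ that meet the exceptional set of $\tilde e$. For each $\tilde e$, this set is deterministic. Since $b\ge\epsilon$, Lemmas 3.2 and 3.4 give

$$|X(\tilde e)|\lesssim\Big(\frac r\ell\Big)^{d-1}\frac b\epsilon\,\eta\ell^{d-2}\lesssim\frac{br^{d-1}}\ell.$$

Every remaining index has $x_i\in X(\tilde e)$. Apply Lemma A.3 simultaneously to all $\tilde e\in\mathcal N$ and all $K^{O(1)}$ choices of $(j,t,\ell,U)$. With (12), this yields

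$$N_U\lesssim b^{-2}+Kbr^{d-1}/\ell+r^db^{-d/\beta}.$$

Sum over cells, multiply by $\epsilon$, and use $\epsilon/\ell=r^{\beta-1}$. The result is (5). ∎

## Appendix C. Proof of Theorem 4.1

Set $F_t=0$ for $t\ge2$. Later steps give no information, have nonnegative cost, and cost zero when the agent stays still. It therefore suffices to treat $H=1$. Write a path as $(x,y)$, and let $\rho$ be the initial law.

Each construction has the form

$$F_\theta=F_0+u_\theta,\qquad u_\theta=\sum_{i=1}^n\theta_iu_i,\qquad\theta\in\{\pm1\}^n.$$

Let $g_\theta$ be its gap, and let $\theta^i$ be $\theta$ with the $i$th sign reversed.

**Lemma C.1.** Let $X_1,\dots,X_n$ be disjoint sets with $\rho(X_i)\ge\pi$, and let $\rho(X)\le An\pi$. Suppose that for all $\theta,i,y$ and $\rho$-almost every $x$,

$$g_\theta(x,y)+g_{\theta^i}(x,y)\ge\zeta\quad\text{if }x\in X_i,\tag{13}$$

$$\sum_iu_i(x,y)^2\le A\zeta\big(g_\theta(x,y)+\zeta1_X(x)\big).\tag{14}$$

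If $4A(A+1)K\pi\zeta^2\le1$, every algorithm has regret at least $Kn\pi\zeta/4$ for some $\theta$.

*Proof.* Let $\bar R$ be the regret averaged over $\theta$. Let $v$ be the total variation distance between the laws of the complete history under $\theta$ and $\theta^i$, averaged over $\theta$ and $i$.

Given the past, the law of the next pair $(x,y)$ does not depend on $\theta$. Integrating (13) against the common part of the two laws of the past gives

$$\bar R\ge\tfrac12Kn\pi\zeta(1-v).$$

One observation contributes $2u_i^2$ to the relative entropy between $\theta$ and $\theta^i$. The chain rule, Pinsker's inequality, Jensen's inequality and (14) give

$$v^2\le\frac{A\zeta}n\big(\bar R+AKn\pi\zeta\big).$$

If $\bar R<Kn\pi\zeta/4$, then $v\le1/2$, contradicting the first bound. ∎

**The first three instances.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. For $h\le1/2$, enumerate $h\mathbb Z^d\cap[-1/2,1/2]^d$ as $w_1,\dots,w_n$, so that $n\asymp h^{-d}$. Put

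$$Q_i=w_i+[-h/2,h/2]^d,\qquad\delta=c_0h^{\beta-1},$$

where $c_0\le1/8$ is a small constant. A subscript 1 on a vector denotes its first coordinate.

*Flat valley.* Let $\kappa=h^{\beta-2}$ and let $\rho$ be uniform. Choose a smooth, even, compactly supported $\psi$ that equals one on $[-1,1]$ and is nonincreasing on $[0,\infty)$. Define $f(0)=0$ and $f'(v)=-v\psi(v)$, so that $f''\ge-1$. Set

$$F_0(y)=(1-\kappa)f(y_1),\qquad u_i(y)=\delta\,(y-w_i)_1\,\chi\big((y-w_i)/h\big).$$

*Thin slabs.* Let $\kappa=1$ and $F_0=0$, and use the same $u_i$. Let $\rho$ be uniform on

$$\Omega_0\setminus\bigcup_i\{x\in Q_i:|(x-w_i)_1|>\delta\}.$$

This set has volume at least $2^d-(3/2)^d\ge1/2$, so the density is at most 2.

*Hidden force.* Let $\kappa=1$ and $F_0=0$, let $\rho$ be uniform, and set

$$u_i(x,y)=\delta\,(y-x)_1\,\chi\big((y-x)/h\big)\,\chi\big((x-w_i)/h\big).$$

In all three cases, the $u_i$ have disjoint supports, and scaling gives

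$$\|u_\theta\|_\beta\le Cc_0,\qquad|\nabla u_\theta|\le C\delta,\qquad|\nabla^2u_\theta|\le Cc_0h^{\beta-2}\le\kappa/2.$$

Assumptions (A1)–(A3) follow for large $\Lambda$ and $\Omega$.

The unperturbed cost is $\kappa$-strongly convex in $y$, and the perturbed cost is $\kappa/2$-strongly convex. Call their minimizers $y_0(x)$ and $y_\theta(x)$. Then

$$g_\theta(x,y)\ge\tfrac\kappa4|y-y_\theta(x)|^2.\tag{15}$$

For the flat valley, the inverse of $y_0$ on $\Omega_0$ is $y\mapsto(\kappa y_1,y_2,\dots,y_d)$. In the other two cases, $y_0(x)=x$. Define

$$X_i=\{x:y_0(x)\in w_i+[-h/8,h/8]^d\},\qquad X=\Big\{x:y_0(x)\in\bigcup_iQ_i\Big\},\qquad\zeta=\frac{\delta^2}{2\kappa}.$$

For $x\in X_i$, the point $y_0(x)-\theta_i(\delta/\kappa)\mathbf e_1$ lies where the cutoffs equal one, because $\delta/\kappa\le h/8$. It is a critical point, so it equals $y_\theta(x)$. Now (15) implies (13).

To verify (14), first note that

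$$|y_\theta(x)-y_0(x)|\le C(\delta/\kappa)1_X(x),\qquad|u_\theta(x,y_0(x))|\le C\zeta1_X(x)\quad\rho\text{-a.e.}$$

The first bound follows from strong convexity and the vanishing of $\nabla_yu_\theta(x,y_0(x))$ off $X$. For the second, the left side is at most $\delta h=2\zeta/c_0$ in the flat valley. It is at most $\delta^2$ on the slabs, and it is zero for the hidden force. Therefore

$$|u_\theta(x,y)|\le C\zeta1_X(x)+C\delta|y-y_\theta(x)|.$$

Squaring and using (15) gives (14) with a constant $A$.

In each case, $\pi=\rho(X_i)$ does not depend on $i$, and $\rho(X)\le Cn\pi$. Choose $h$ so that $K\pi\zeta^2$ is of constant order and small enough for Lemma C.1. The regret is then at least $cn/\zeta$, with the following orders of magnitude.

| Instance | $\pi$ | $\zeta$ | $K$ | $n/\zeta$ |
|---|---|---|---|---|
| Flat valley | $h^{\beta+d-2}$ | $h^\beta$ | $h^{-(3\beta+d-2)}$ | $h^{-(\beta+d)}$ |
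| Thin slabs | $h^{\beta+d-2}$ | $h^{2\beta-2}$ | $h^{-(5\beta+d-6)}$ | $h^{-(2\beta+d-2)}$ |
| Hidden force | $h^d$ | $h^{2\beta-2}$ | $h^{-(4\beta+d-4)}$ | $h^{-(2\beta+d-2)}$ |

These give the exponents $\alpha_1$, $\alpha_2$ and $\alpha_3$.

**Three wells.** Fix a smooth $\Phi:\mathbb R\to[0,\infty)$ with $\Phi(\pm1)=0$ and $\Phi(v)=v^2/2$ whenever $|v|\le1/2$ or $|v|\ge2$. Let $\chi$ be the one-dimensional cutoff, let $\delta\le1/8$, and let $\rho$ be uniform. With $n=1$ and $v=y_1$, put

$$F_0(y)=\Phi(v)-v^2/2+3\delta(1-\chi(v)),\qquad u_1(y)=\delta v\chi(v).$$

Every derivative is bounded independently of $\delta$. The gap is at least $G_\theta(v)-\min G_\theta$, where

$$G_\theta(v)=\Phi(v)-x_1v+3\delta(1-\chi(v))+\theta\delta v\chi(v).$$

Write $v_\theta=x_1-\theta\delta$. Then

$$G_\theta(v)\ge v^2/2-v_\theta v\qquad(|v|\le1/2),\tag{16}$$

with equality for $|v|\le1/4$. Take $X_1=\{|x_1|\le\delta\}$, $X=\{|x_1|\le7\delta\}$, $\pi=\delta$ and $\zeta=\delta^2$.

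Let $x\in X_1$, so that $|v_\theta|\le1/4$. For $|v|\le1/2$, (16) gives $g_\theta\ge(v-v_\theta)^2/2$. For $|v|>1/2$, we have $G_\theta(v)\ge\delta$, while $G_\theta(0)=0$. In both cases (13) holds.

For (14), only $|v|\le1/2$ matters. If $x\in X$, comparison with $v=0$ gives

$$g_\theta\ge v^2/2-8\delta|v|\ge v^2/4-64\delta^2.$$

If $x\notin X$, comparison with $G_\theta(\operatorname{sign}x_1)=3\delta-|x_1|$ gives

$$g_\theta\ge v^2/2+(|x_1|-7\delta)/2\ge v^2/2.$$

Since $u_1^2\le\delta^2v^2$, (14) follows. With $\delta=cK^{-1/5}$, Lemma C.1 gives regret at least $K\delta^3/4=c'K^{2/5}$. ∎

## Appendix D. Limitations

The results concern the dependence on $K$. Constants may grow exponentially or faster in $H$, $d$ and $\beta$. Algorithm 1 uses $\beta$ and is not computationally efficient. The dynamics are known and must satisfy the twist condition.

The upper bounds include exact evaluations, but the lower bounds use noise, so we make no optimality claim for noiseless scores. For $\beta>d+2$, the matching instance for the potential model has a nonuniform initial density. If that density is required to be uniform, our results place the exponent between $\max\{\alpha_1,2/5\}$ and $\alpha_2$.
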